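\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lind}{\mathcal{L}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\pbar}{\overline{P}}
\newcommand{\qbar}{\overline{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\tet}{t_{\mathrm{total}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
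\DeclareMathOperator{\tr}{tr}

\title{An information--computation gap in learning\\ the structure of open quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning the coefficients of an $n$-qubit, $k$-local Lindbladian to entrywise error $\eps$, when its single-site energy is at most $g$ and each qubit has at most $\Delta$ neighbors in an unknown interaction graph.
The algorithm of Lewis, Tang, and Wright uses total evolution time $\tO(g\Delta^{2k-2}/\eps^2)$, which they show is nearly optimal for $k=2$.
For every fixed $k\ge3$ we lower the exponent of $\Delta$ to $k$ with a polynomial-time algorithm, and to $k-1+2/k$ with an inefficient one.
Both use non-adaptive random Pauli experiments, with time resolution $1/g$ up to logarithmic factors.

At this time resolution neither exponent can be improved, when $n$ and $g/\eps$ are large enough polynomials in $\Delta$.
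The exponent $k-1+2/k$ is optimal unconditionally.
The exponent $k$ is optimal among polynomial-time learners, assuming that planted clique in $(k-1)$-uniform hypergraphs is hard for quantum computers.
Both lower bounds allow adaptivity, ancillas, and entangled measurements.
For three-local Lindbladians the exponents are $8/3$ and $3$, and the assumption concerns ordinary planted clique.
\end{abstract}

\tableofcontents

\section{Introduction}

The noise in a quantum device is rarely known in advance, and neither is the pattern of qubits that it couples.
Structure learning asks to recover both from the dynamics.
Lewis, Tang, and Wright~\cite{LTW} identified an obstacle to this task that closed systems do not have.
A local experiment \emph{confuses} a term of a Lindbladian with larger terms that extend it, so many undetectable terms can add up to shift a single coefficient.
They gave an algorithm whose cost is quadratic in the number $d$ of terms on a qubit, and a two-local example that forces this cost up to a logarithm.

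In their example each of the small terms involves a new unknown qubit.
Once terms act on three or more qubits, a neighborhood of $\Delta$ qubits can carry $d\approx\Delta^{k-1}$ terms, all located by the same $\Delta$ unknowns.
We ask how much a learner can gain from this.
The answer depends on the learner's computational power.

We begin with the formal problem.
A Lindbladian on $n$ qubits is a map
\begin{equation}\label{eq:lind}
\lind(\rho)=\frac12\sum_{P\ne I}\alpha_P[P,\rho]+\sum_{P_1,P_2\ne I}D_{P_1,P_2}\Big(P_1\rho P_2-\frac12\{P_2P_1,\rho\}\Big),
\end{equation}
where the sums run over Pauli operators, $\alpha$ is purely imaginary, and $D\succeq0$.
It is $k$-local if every nonzero term acts on at most $k$ qubits.
Its \emph{single-site energy} is the maximum, over qubits, of the total absolute value of the coefficients of terms acting on that qubit.
Its \emph{interaction graph} joins two qubits if some nonzero term acts on both.
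Let $\mathfrak L(n,k,g,\Delta)$ be the class of $k$-local Lindbladians with single-site energy at most $g$ whose interaction graph has maximum degree at most $\Delta$.

A learner knows $n,k,g,\Delta$ but not the graph.
It must estimate $\alpha$ and $D$ to error $\eps$ in $\infty$-norm.
It may apply $e^{t\lind}$ for classically and adaptively chosen durations $t$, with arbitrary ancillas and arbitrary operations in between.
It has \emph{time resolution} $\tau$ if every duration is at least $\tau$, and \emph{total evolution time} $\tet$ if the durations always sum to at most $\tet$.

\subsection{Results}

Throughout, $k\ge3$ is fixed and constants may depend on it.
The notation $\tO$ hides factors polylogarithmic in $ng/\eps$.
A \emph{random Pauli experiment} prepares a uniformly random Pauli eigenstate on each qubit, applies $e^{t\lind}$ once, and measures each qubit in a uniformly random Pauli basis.

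\begin{theorem}[Algorithms]\label{thm:upper}
Let $1\le\Delta<n$, $0<\eps\le g$, and $L=\log(2+\Delta g\log(n)/\eps)$.
The class $\mathfrak L(n,k,g,\Delta)$ can be learned to error $\eps$ with probability $0.99$, from non-adaptive random Pauli experiments with time resolution $\Omega(1/(gL^2))$, with either of the following guarantees.
\begin{enumerate}
\item (Efficient) $\tet=\tO(g\Delta^{k}/\eps^2)$, with classical runtime $\mathrm{poly}(n,g/\eps)$.
\item (Inefficient) $\tet=\tO(g\Delta^{k-1+2/k}/\eps^2)$, with no polynomial bound on the runtime.
\end{enumerate}
Both algorithms run at any time resolution $\tau\le1/(800ek^2g)$, at the cost of a factor $e^{O(L\sqrt{g\tau})}$ in $\tet$.
\end{theorem}

The fractional exponent is the true one.

\begin{theorem}[Statistical lower bound]\label{thm:stat}
Let $\Delta$ be sufficiently large, $n>\Delta^4$, $0<\eps\le g\Delta^{-3k}$, and $1/\Delta\le g\tau\le1$.
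Any algorithm with time resolution $\tau$ that learns $\mathfrak L(n,k,g,\Delta)$ to error $\eps$ with probability $2/3$ has
\[
\tet=\Omega\Big((g\tau)^{2k-1}\,\frac{g\,\Delta^{k-1+2/k}}{\eps^2}\Big).
\]
\end{theorem}

For efficient learners we use the hypergraphic planted clique conjecture (see~\cite{LZ}), stated against quantum algorithms.
The case $m=2$ concerns ordinary graphs.

\begin{conjecture}[$\mathrm{PC}_m$]
For every constant $0<\beta<1/2$, no polynomial-time quantum algorithm distinguishes the following with error probability $o(1)$: a uniformly random $m$-uniform hypergraph on $\Delta$ vertices, and such a hypergraph with a clique planted on $\lfloor\Delta^{1/2-\beta}\rfloor$ random vertices.
\end{conjecture}

\begin{theorem}[Computational lower bound]\label{thm:comp}
Assume $\mathrm{PC}_{k-1}$.
Fix $0<\delta<1$ and $C\ge3k$, and let $\Delta^4<n\le\Delta^C$ and $\eps=g\Delta^{-C}$.
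There is no polynomial-time quantum algorithm that, for all large $\Delta$, learns $\mathfrak L(n,k,g,\Delta)$ to error $\eps$ with probability $2/3$, using time resolution at least $\Delta^{-\delta/(4k)}/g$ and $\tet\le g\Delta^{k-\delta}/\eps^2$.
\end{theorem}

For learners that use only stabilizer operations and classical computation, such as ours and that of~\cite{LTW}, hardness against classical algorithms is enough.
For $n$ and $\eps$ as in Theorem~\ref{thm:comp}, and time resolution $\Theta(1/(g\log^2\Delta))$, the exponents of $\Delta$ in $\tet$ are as follows.

\begin{center}
\begin{tabular}{lcc}
\hline
 & general $k$ & $k=3$\\
\hline
Previous upper bound~\cite{LTW,MBSR} & $2k-2$ & $4$\\
Optimum in polynomial time, assuming $\mathrm{PC}_{k-1}$ & $k$ & $3$\\
Optimum with unbounded computation & $k-1+2/k$ & $8/3$\\
Previous lower bound~\cite{LTW} & $2$ & $2$\\
\hline
\end{tabular}
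\end{center}

All four expressions agree at $k=2$, so two-local examples cannot show the gap.
The comparison has limits.
The upper bound of~\cite{LTW} holds in a stronger norm, covers approximate degree, and is better than ours when neighborhoods carry few terms.
Their lower bound places no restriction on the time resolution.

\subsection{Technical overview}

\subsubsection{Our algorithms}

\paragraph{Confusion as a hidden sum.}
Evolution time $\tO(g/\nu^2)$ determines every local Fourier coefficient of $\lind$ to accuracy $\nu$.
We show that the errors add like independent noise.
To undo confusion for a one-qubit coefficient, we need a sum $\sum_Ru_R$ of local Fourier coefficients, where $R$ runs over the weight-$(k-1)$ Paulis on the unknown neighborhood of that qubit.
Thresholding each term loses $\nu\Delta^{k-1}$, which gives the exponent $2k-2$.

\paragraph{Using positivity.}
The condition $D\succeq0$ bounds $u_R$ by diagonal entries of $D$.
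These are nonnegative, so they cannot cancel in two-qubit marginals.
Apart from terms of total size $O(\nu\Delta^{3/2})$, every $R$ that matters is therefore supported on detected neighbors, or on a clique of detected edges.
We group the cliques by their first qubit and threshold the group sums.
Only $O(\Delta)$ groups are nonzero, and each has noise $\nu\Delta^{(k-2)/2}$.
This gives the exponent $k$.

\paragraph{Using containers.}
Call a hidden neighbor heavy if it has at least $h$ detected edges to other hidden neighbors.
About $\Delta/h$ random neighbors suffice to touch every heavy one.
The heavy terms thus lie in a large set with a short description, and the light terms lie in a small set with a long description.
Searching over both kinds of sets costs squared error $\tO(\nu^2(\Delta^{k+1}/h^2+\Delta^2h^{k-2}))$.
The choice $h=\Delta^{1-1/k}$ gives the exponent $k-1+2/k$.
For $k=3$ the discarded $\nu\Delta^{3/2}$ is now too large, and we must also find where the undetected edges are dense.

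\subsubsection{Our lower bounds}

\paragraph{The hard instance.}
We replace the leaves of the star in~\cite{LTW} by known blocks of $\Delta$ qubits.
The center couples to $\Delta/h$ of the blocks, through a hidden $h$-clique in each.
A known background of correlated dephasing lets us keep $D$ positive at only second-order cost, so the diagonal of $D$ does not reveal the cliques.
Faint cliques of size $\Delta^{1-1/k}$ are undetectable.
Cliques of size just below $\sqrt\Delta$, with entries near the noise level, are conjecturally hard to detect.

\paragraph{A classical program.}
Once dephasing has acted for time $\tau$, the evolution is a mixture of Clifford gates.
The choice of gate on the center is a noisy linear function of features of the other choices.
All samples of this regression problem can be generated efficiently from one Gaussian vector.
That vector plays the role of the coherent program state of~\cite{LTW}.
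Being classical, it can be built from a planted clique instance.

\subsection{Related work}

\paragraph{Lindbladian learning.}
The closest work is~\cite{LTW}.
From it we take local Fourier coefficients and their inversion, the form of the jump operators in the hard instance, and the strategy of simulating adaptive queries from a program.
M\"obus, Bergamaschi, Stilck Fran\c ca, and Rouz\'e~\cite{MBSR} also obtain a cost quadratic in the number of significant terms per qubit.
Arad et al.~\cite{ACGRY} bound the cost in terms of the dissipative terms alone, and prove an $\Omega(g/\eps^2)$ lower bound.
Both works estimate derivatives by polynomial interpolation, following~\cite{SMDWB}, and so do we.
Ivashkov et al.~\cite{IRGGHY} learn sparse Lindbladians without locality, and show that a much coarser time resolution can force exponential cost.

\paragraph{Information--computation gaps.}
Reductions from planted clique to statistical problems were developed in~\cite{BR,MW,BBH}, and for tensors in~\cite{LZ}.
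We use their conversion of edges into Gaussians.
Our amplification step is in the spirit of~\cite{HS}.
Chen, Gong, Haferkamp, and Quek~\cite{CGHQ} give low-degree evidence for gaps in learning quantum states, including Gibbs states of non-local Hamiltonians, under restricted measurements.
We know of no earlier gap of this kind for learning constant-local Lindbladians.

\paragraph{Statistical tools.}
Estimating the sum of a sparse Gaussian mean vector, the analogue of the case $k=2$, was settled in~\cite{CCT}.
Our fingerprints follow the container method of Kleitman and Winston~\cite{KW}, and our selection rule follows Goldenshluger and Lepski~\cite{GL}.
The treatment of undetected edges resembles weak regularity~\cite{FK}.
Writing a channel as a mixture of fixed channels is a standard way to prove metrological bounds~\cite{DKG}.

\subsection{Discussion}

Several questions remain.
\begin{enumerate}
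\item Our lower bounds weaken when $g\tau$ is polynomially small, and they need $\eps\le g\Delta^{-3k}$. What are the two exponents outside this range?
\item Do the upper bounds hold at time resolution exactly $\Theta(1/g)$ with only logarithmic loss? Do they extend to an approximate notion of graph degree?
\item For $k\ge4$, can Theorem~\ref{thm:comp} be based on planted clique in graphs?
\end{enumerate}

\section{Preliminaries}

For a pair of Paulis $\pbar=(P_1,P_2)$, let $S_{\pbar}$ be the union of their supports.
A \emph{word} is a pair with $1\le|S_{\pbar}|\le k$.
Every superoperator has a unique expansion $\Phi(\rho)=\sum_{\pbar}\widehat\Phi(\pbar)P_1\rho P_2$.
Its \emph{local Fourier coefficients}~\cite{LTW} are
\[
\widehat\Phi_{\mathrm{loc}}(\pbar)=\sum_R\widehat\Phi(P_1R,P_2R),
\]
where $R$ runs over the Paulis supported outside $S_{\pbar}$, including $I$.
We write $y_{\pbar}=\widehat\lind_{\mathrm{loc}}(\pbar)$.
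It vanishes unless $S_{\pbar}$ is a clique of the interaction graph of size at most $k$.
With $|R|$ the weight of $R$, inclusion--exclusion gives
\begin{equation}\label{eq:mobius}
\widehat\lind(\pbar)=\sum_R(-1)^{|R|}\,y_{P_1R,P_2R}.
\end{equation}
By~\eqref{eq:lind}, $D_{P_1,P_2}=\widehat\lind(P_1,P_2)$ and $\alpha_P=\widehat\lind(P,I)-\widehat\lind(I,P)=2\ii\operatorname{Im}\widehat\lind(P,I)$.
So it suffices to estimate $\widehat\lind(\pbar)$ to error $\eps/2$ for every word with $P_1\ne I$.

For an array $u$ and a set $E$ of indices, $u(E)$ denotes $\sum_{e\in E}u_e$.
We use three algebraic properties of joint cumulants.
They are multilinear.
They vanish when their arguments split into two independent groups.
A joint moment is the sum, over partitions, of the products of the cumulants of the parts.
All three hold for complex measures of total mass one.

\section{Estimating sums of local Fourier coefficients}

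Our algorithms access the data only through the following primitive.
Let $t_0=1/(8ek^2g)$.

\begin{definition}
A \emph{request} of precision $\nu$ consists of a number $1\le x=O(g^2/\nu^2)$ and a list of $n^{O(x)}$ sets of words, each of size $(2\Delta)^{O(1)}$.
An \emph{answer} gives, for every listed set $E$, a number within $\nu\sqrt{x|E|}$ of $y(E)$.
\end{definition}

\begin{proposition}\label{prop:request}
Let $\tau\le t_0/100$ and $\log(g/\nu)=O(L)$, and let $C\ge1$ be a constant.
A request of precision $\nu$ can be answered with failure probability $n^{-C}/C$ from random Pauli experiments with durations in $[\tau,t_0]$ and total time $O(g\nu^{-2}L^7e^{O(L\sqrt{g\tau})}\log n)$.
The experiments do not depend on $x$ or on the list.
The processing time is polynomial in the sizes of the list and the data.
\end{proposition}

\subsection{Cluster expansion}

The record $\omega_j$ of qubit $j$ consists of the state prepared and the projector observed.
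Let $\E_\Phi$ denote expectation over the records when the map applied is $\Phi$, extended linearly to all superoperators.

The six Pauli eigenstates span the $2\times2$ matrices.
So for each single-qubit pair $(p,q)\ne(I,I)$ there is a function $f_{p,q}$ of one record with $\E_{\mathcal M}f_{p,q}=\widehat{\mathcal M}(p,q)$ for all single-qubit $\mathcal M$.
The constant function $1$ has expectation $\tr(pq)/2=\delta_{p,q}$ under $\rho\mapsto p\rho q$.
Let $Y_{j,\pbar}=f_{\pbar_j}(\omega_j)$, where $\pbar_j$ is the restriction of $\pbar$ to qubit $j$.
Taking tensor products,
\[
\E_\Phi\prod_{j\in S_{\pbar}}Y_{j,\pbar}=\widehat\Phi_{\mathrm{loc}}(\pbar).
\]
For $\Phi=e^{t\lind}$ this moment vanishes at $t=0$, as do the moments of all nonempty subproducts.
Hence the joint cumulant $K_{\pbar}(t)$ of $(Y_{j,\pbar})_{j\in S_{\pbar}}$ satisfies $K_{\pbar}'(0)=y_{\pbar}$.

\begin{lemma}\label{lem:cluster}
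Let $r\le2k$, and let $f_1,\dots,f_r$ be functions bounded by $O(1)$.
For qubits $j_1,\dots,j_r$, not necessarily distinct, expand the joint cumulant of the $f_i(\omega_{j_i})$ under $e^{t\lind}$ as $\sum_\ell c_\ell(j_1,\dots,j_r)t^\ell$.
Then
\[
|c_\ell(j_1,\dots,j_r)|\,t_0^\ell=O(2^{-\ell}),
\qquad
\sum_{\ell\ge0}\ \sum_{j_2,\dots,j_r}|c_\ell(j_1,\dots,j_r)|\,t_0^\ell=O(1).
\]
\end{lemma}

\begin{proof}
Write~\eqref{eq:lind} as $\sum_a\lambda_a\lind_a$, and treat the coefficients $\lambda_a$ as variables.
Each $\lind_a$ annihilates the trace and has induced trace norm at most $2$.
For a multiset $\ba$ of $\ell$ terms, let $\ba!$ be the product of the factorials of its multiplicities.
The coefficient of $\lambda^{\ba}$ in a moment is $O((2t)^\ell/\ba!)$.
The cumulant is a combination of $O(1)$ products of at most $r$ moments, so its coefficient is $O((2rt)^\ell/\ba!)$.

To compute this coefficient we may set the variables outside $\ba$ to zero.
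Then $e^{t\lind}$ is a tensor product of trace-preserving maps on the connected components of $\ba$ and on the remaining single qubits.
Records in different factors are independent.
The cumulant vanishes unless all $j_i$ lie in one factor, and then it involves only the variables of that factor.
So the coefficient is zero unless $\ba$ is connected and covers every $j_i$.
(For $\ell=0$, all $j_i$ must coincide.)

List the terms of such an $\ba$ in order, and choose a spanning tree on these $\ell$ terms and the root $j_1$.
Summing from the leaves inward costs at most $kg$ per term.
By Cayley's formula,
\[
\sum_{\ba}\frac{|\lambda^{\ba}|}{\ba!}\le\frac{(\ell+1)^{\ell-1}}{\ell!}(kg)^\ell\le(ekg)^\ell .
\]
Since $2rt_0\cdot ekg\le1/2$, the first bound follows.
Each $\ba$ allows at most $(k\ell+1)^{r-1}$ choices of $j_2,\dots,j_r$, which gives the second.
\end{proof}

\begin{remark}
Cumulants are needed because moments are not summable.
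Under independent dephasing, the local Fourier coefficient of $e^{t\lind}$ at $(Z_1Z_j,Z_1Z_j)$ is the product of two flip probabilities, for every $j$.
This example appears to contradict the $n$-independent Jacobian bound in~\cite[Lemma~4.1]{LTW}.
We do not use that lemma.
\end{remark}

\subsection{The estimator}

We estimate cumulants by Good's formula~\cite{Good}.
For a word with $|S_{\pbar}|=s$, take $s$ independent experiments of duration $t$, let $\zeta=e^{2\pi\ii/s}$, and put
\[
W_{j,\pbar}=\sum_{i=1}^s\zeta^i\,Y^{(i)}_{j,\pbar},
\qquad
\widehat K_{\pbar}(t)=\frac1s\prod_{j\in S_{\pbar}}W_{j,\pbar}.
\]
The same $k$ experiments serve all words.

\begin{lemma}\label{lem:var}
For $t\le t_0$ and any set $E$ of words, $\sum_{\pbar\in E}\widehat K_{\pbar}(t)$ has mean $\sum_{\pbar\in E}K_{\pbar}(t)$ and variance $O(|E|)$.
\end{lemma}

\begin{proof}
Splitting $E$ into $k$ parts, we may assume that all its words have the same size $s$.
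The joint cumulant of $a$ variables $W$ and $a'$ conjugated variables $W$ equals $\sum_i\zeta^{i(a-a')}$ times the corresponding cumulant of the $Y$'s.
This factor is $s$ if $s$ divides $a-a'$, and zero otherwise.
So only the one-part partition contributes to $\E\widehat K_{\pbar}$, and the mean is $K_{\pbar}$.

Now expand $\E[\widehat K_{\pbar}\widehat K_{\qbar}^*]$ over partitions.
The partition that separates the two words gives the product of the means.
In every other contributing partition, each part has $a=a'\ge1$, so it contains a variable of $\pbar$.
Fix $\pbar$ and sum over the qubits and the $O(1)$ labelings of $\qbar$.
By Lemma~\ref{lem:cluster}, each part contributes a factor $O(1)$.
Thus the covariance matrix has absolute row sums $O(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:request}]
Let $t_1,\dots,t_{J+1}$ be the Chebyshev nodes of $[\tau,t_0]$.
Choose weights with $\sum_iw_ip(t_i)=p'(0)$ for all polynomials $p$ of degree at most $J$.
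If $|p|\le1$ at the nodes, then the Chebyshev coefficients of $p$ are at most $2$ in absolute value.
The affine map from $[\tau,t_0]$ to $[-1,1]$ sends $0$ to $-\cosh\vartheta$, where $\vartheta\le2\sqrt{\tau/(t_0-\tau)}<0.21$.
At that point the $j$th Chebyshev polynomial has derivative at most $j^2e^{j\vartheta}$ in absolute value.
Hence $\|w\|_1=O(gJ^3e^{J\vartheta})$.

Estimate $y(E)$ by $\sum_iw_i\sum_{\pbar\in E}\widehat K_{\pbar}(t_i)$.
By Lemma~\ref{lem:cluster}, $K_{\pbar}$ is within $O(2^{-J})$ of its degree-$J$ Taylor polynomial on $[0,t_0]$.
So the bias is $O(|E|gJ^3\,0.62^J)$, which is at most $\nu/2$ for some $J=O(L)$.
By Lemma~\ref{lem:var}, the variance is $O(\|w\|_1^2|E|)$.

Average $O(1+\|w\|_1^2/(\nu^2x))$ repetitions, and take the median of $O(x\log n)$ such averages, treating real and imaginary parts separately.
A union bound over the list gives the required accuracy.
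Each repetition takes time $O(J/g)$, and $x=O(g^2/\nu^2)$, which gives the stated total.
\end{proof}

\section{Algorithms}

This section proves Theorem~\ref{thm:upper}.
We describe how to estimate $\widehat\lind(\pbar)$ for one word with $P_1\ne I$.
Each request uses a fresh batch of experiments, so it may depend on earlier answers.
All batches are collected in advance and shared among the $O(n^k)$ words.
By a union bound, we may assume that every answer is correct.

\subsection{Using positivity}

A \emph{letter} is a non-identity Pauli on one qubit outside $S_{\pbar}$.
Fix an order on the letters, and regard a Pauli $R$ outside $S_{\pbar}$ as a set of letters.
Put
\[
u_R=y_{P_1R,P_2R},\qquad \Gamma(Q)=y_{Q,Q}\quad(Q\ne I),\qquad b=3\Delta .
\]
Note that $\Gamma(Q)$ is the sum of $D_{Q',Q'}\ge0$ over all $Q'$ that extend $Q$.
Let $S_*$ be the unknown set of letters on the neighbors of a fixed qubit in the support of $P_1$.
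Then $|S_*|\le b$, and $u_R=0$ unless $R\subseteq S_*$.
By~\eqref{eq:mobius}, we must estimate $\sum_{|R|=m}u_R$ for each $m\le k-|S_{\pbar}|\le k-1$.

\begin{lemma}\label{lem:pos}
Let $U$ be a set of letters, and $U'$ a set of weight-two Paulis outside $S_{\pbar}$.
Suppose that every $R\in E$ contains a member of $U$ and a member of $U'$.
Then
\[
\sum_{R\in E}|u_R|\le2^k\Big(\sum_{q\in U}\Gamma(P_1q)\Big)^{1/2}\Big(\sum_{pq\in U'}\Gamma(pq)\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Since $R\ne I$, we have $u_R=\sum_{R'\supseteq R}D_{P_1R',P_2R'}$.
Let $E'$ be the set of $R'$ of weight at most $k$ that contain a member of $E$.
Each contains at most $2^k$ members.
As $D\succeq0$,
\[
\sum_{R\in E}|u_R|\le2^k\sum_{R'\in E'}\sqrt{D_{P_1R',P_1R'}\,D_{P_2R',P_2R'}} .
\]
Apply Cauchy--Schwarz.
Each $P_1R'$ extends $P_1q$ for some $q\in U$, and each $P_2R'$ extends a member of $U'$.
\end{proof}

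The first request estimates every $\Gamma(P_1q)$ and $\Gamma(pq)$ to within $\nu$, by real numbers.
Let $V$ be the set of letters $q$ whose estimate of $\Gamma(P_1q)$ exceeds $\nu$.
Let $H$ be the graph of pairs $pq$ whose estimate of $\Gamma(pq)$ exceeds $\nu$.
Then $V\subseteq S_*$, the graph $H$ has maximum degree at most $b$, and
\begin{equation}\label{eq:invisible}
\Gamma(P_1q)\le2\nu\ \text{ for }q\notin V,\qquad\Gamma(pq)\le2\nu\ \text{ for }pq\notin H.
\end{equation}
We say that $R$ has \emph{type I} if $R\subseteq V$.
Otherwise it has \emph{type II} if it is a clique of $H$, and \emph{type III} if it is not.
A single letter counts as a clique.

\subsection{The efficient algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 1]
Fix $m$, and use requests with $x=1$.

There are at most $b^m$ Paulis of type I.
We request their sum, with error $\nu b^{m/2}$.

Group the Paulis of type II by their first letter.
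Each group has at most $b^{m-1}$ members, so we obtain each group sum with error $\eps'=\nu b^{(m-1)/2}$.
Add up the estimates of magnitude greater than $\eps'$.
Groups whose letter lies outside $S_*$ have sum zero and are discarded.
Every other group contributes error at most $2\eps'$, for a total of $2\nu b^{(m+1)/2}$.

We ignore type III.
Apply Lemma~\ref{lem:pos} with $U=S_*\setminus V$, and with $U'$ the non-edges of $H$ inside $S_*$.
By~\eqref{eq:invisible}, the error is $O(\nu b^{3/2})$.

The total error is $O(\nu b^{k/2})$.
Take $\nu=\Theta(\eps/b^{k/2})$ and apply Proposition~\ref{prop:request}.
For $\tau=\Theta(1/(gL^2))$, the factor $e^{O(L\sqrt{g\tau})}$ is a constant.
\end{proof}

\subsection{Containers}

Let $k^\star=k-1+2/k$ and $h=b^{1-1/k}$.
Only two of the errors above exceed $O(\nu b^{k^\star/2})$: type II when $m=k-1$, and type III when $k=3$.
We improve both using the next two lemmas.

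\begin{lemma}[Selection]\label{lem:select}
Let $\mathcal C$ be a family of subsets of $E$, and suppose that some unknown $C_*\in\mathcal C$ satisfies $\sum_{R\in E\setminus C_*}|u_R|\le\eps'$.
Given estimates $\widehat u(C\cup C')$ within $\eps'$ of $u(C\cup C')$ for all $C,C'\in\mathcal C$, one can estimate $u(E)$ within $5\eps'$.
\end{lemma}

\begin{proof}
Choose $C$ to minimize $\max_{C'}|\widehat u(C\cup C')-\widehat u(C)|$, and output $\widehat u(C)$.
The objective is at most $3\eps'$ at $C_*$.
Therefore $|\widehat u(C)-u(E)|\le3\eps'+|\widehat u(C\cup C_*)-u(E)|\le5\eps'$.
\end{proof}

\begin{lemma}[Fingerprints]\label{lem:hit}
Given at most $b$ subsets of $S_*$, each of size at least $h'>0$, there is a set of at most $\lceil(b/h')\ln(2b)\rceil$ letters that meets all of them.
\end{lemma}

\begin{proof}
That many independent uniform samples from $S_*$ miss a given subset with probability at most $1/(2b)$.
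\end{proof}

\begin{lemma}\label{lem:typeII}
For $m=k-1$, two requests of precision $\nu$ determine the type II sum to error $O(\nu b^{k^\star/2}\log b)$.
\end{lemma}

\begin{proof}
Let $f=\lceil(b/h)\ln(2b)\rceil$.
For sets of letters $F,B$ with $|F|\le f$ and $|B|\le b$, let $C(F,B)$ consist of the type II Paulis $R$ whose first letter $p$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $p$ has an $H$-neighbor in $F$;
\item[(b)] $p$ has fewer than $h$ $H$-neighbors in $B$, and $R\subseteq B$.
\end{enumerate}
By Lemma~\ref{lem:hit}, some $C(F,S_*)$ contains every type II Pauli with $u_R\ne0$.

Split $C(F,B)\cup C(F',B')$ into the members that satisfy (a) for $F\cup F'$, and the rest.
The first part has size at most $2fb^{k-1}$ and ranges over $n^{O(f)}$ sets.
The second has size at most $2bh^{k-2}$ and ranges over $n^{O(b)}$ sets.
Requests with $x=f$ and $x=b$ give all sums over such unions with error
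\[
O\big(\nu fb^{(k-1)/2}+\nu bh^{(k-2)/2}\big)=O(\nu b^{k^\star/2}\log b).
\]
Now apply Lemma~\ref{lem:select}.
\end{proof}

\subsection{Undetected edges in the three-local case}

Here $k=3$, $m=2$, and $h=b^{2/3}$.
Regard a pair $pq$ with $p<q$ as the entry $(p,q)$ of a matrix indexed by letters.
Let $M_0$ be the set of type III entries.
Set $G(p,q)=\Gamma(pq)/(2\nu)$ on $M_0$, and $G=0$ elsewhere.
Then $0\le G\le1$, and all row and column sums of $G$ are at most $b$.
Lemma~\ref{lem:pos} and~\eqref{eq:invisible} give
\begin{equation}\label{eq:mass}
\sum_{R\in E}|u_R|\le16\nu\sqrt{b\,G(E)}\qquad\text{for }E\subseteq M_0\cap(S_*\times S_*).
\end{equation}
So we may discard entries of total $G$-mass $\tO(hb)$.
Single entries of $G$ are below the noise, but sums over rectangles are not.
A \emph{rectangle} is a set $A\times B$ with $|A|,|B|\le b$.

\begin{lemma}[Thinning]\label{lem:thin}
Let $M\subseteq M_0$ be known, and let $\rho>0$.
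With $O(b^{1/3}\log n)$ requests of precision $\nu b^{1/6}$, one can find $M'\subseteq M$ with at most $b/\rho$ entries per row such that, for every rectangle,
\[
G\big((A\times B)\cap(M\setminus M')\big)\le\rho\,|(A\times B)\cap M|+5hb\log_2(6n).
\]
The same holds with columns in place of rows.
\end{lemma}

\begin{proof}
Start with $M'=\emptyset$, and let the set $X$ of active rows contain all rows.
Define
\[
\phi(A,B)=G\big((A\times B)\cap(M\setminus M')\big)-\rho\,|(A\times B)\cap M| .
\]
This quantity is additive over rows, and it does not increase as $M'$ grows.
A request with $x=b$ estimates it within $hb$ for all rectangles.
A request with $x=1$ estimates it within $h$ for any $3n$ given one-row rectangles.

Repeat the following step until $X$ is empty.
Estimate $\phi$ on all rectangles.
Choose a maximal family $A_1\times B_1,\dots,A_r\times B_r$ of rectangles with estimates at least $4hb$ and pairwise disjoint row sets $A_i\subseteq X$.
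\begin{itemize}
\item If $rb\le|X|/2$, \emph{shrink}: replace $X$ by $\bigcup_iA_i$.
\item Otherwise, \emph{grow}: estimate $\phi(\{p\},B_i)$ for all $i$ and all $p\in A_i$. If the estimate is at least $h$, accept $p$ and add $(\{p\}\times B_i)\cap M$ to $M'$.
\end{itemize}

An accepted row has $\phi(\{p\},B_i)\ge0$.
So the mass it gains in $M'$ is at least $\rho$ times the number of entries it gains.
A row has mass at most $b$, so it gains at most $b/\rho$ entries in total.

In a growing step, $\phi(A_i,B_i)\ge3hb$, and the rejected rows contribute at most $2hb$ to it.
Hence the mass of $M'$ in the active rows increases by at least $rhb>h|X|/2$.
These rows have total mass at most $b|X|$.
So there are at most $2b/h=2b^{1/3}$ consecutive growing steps.
A shrinking step at least halves $|X|\le3n$, so there are at most $\log_2(6n)$ of them.
This bounds the number of requests.

Finally, suppose that all rows of a rectangle $A\times B$ leave $X$ in the same shrinking step.
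By maximality, $\phi(A,B)<5hb$ at that step, and hence also at the end.
For a general rectangle, split $A$ according to the step at which each row leaves.
\end{proof}

\begin{lemma}\label{lem:typeIII}
For $k=3$, the type III sum can be estimated to error $O(\nu b^{4/3}\log^2n)$, at the cost of $O(\log^2n)$ requests of precision $\nu$.
\end{lemma}

\begin{proof}
Let $\rho_i=2^ih/b$, and let $i_*=O(\log b)$ be the first index with $\rho_{i_*}\ge1$.
For $1\le i\le i_*$, obtain $M_i\subseteq M_{i-1}$ by applying Lemma~\ref{lem:thin} with $\rho_i$, first to rows and then to columns.
Then $M_i$ has at most $b/\rho_i$ entries in each row and each column.
A request of precision $\nu b^{1/6}$ costs $b^{-1/3}$ times as much as one of precision $\nu$, so this stays within the budget.

Put $M_{i_*+1}=\emptyset$ and $E_i=M_i\setminus M_{i+1}$.
The sets $E_0,\dots,E_{i_*}$ partition $M_0$, and every rectangle satisfies
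\begin{equation}\label{eq:layer}
G\big((A\times B)\cap E_i\big)\le4\rho_i|(A\times B)\cap M_i|+O(hb\log n).
\end{equation}
For $i=i_*$ this holds because $G\le1$.

For $i=0$, take $A=B=S_*$ in~\eqref{eq:layer}.
The mass is $O(hb\log n)$, so by~\eqref{eq:mass} ignoring $E_0$ costs $O(\nu b^{4/3}\sqrt{\log n})$.

Now let $i\ge1$.
Call a row of $S_*$ \emph{light} if it has fewer than $h/\rho_i$ entries of $M_i$ in the columns $S_*$.
Apply~\eqref{eq:layer} with $A$ the light rows and $B=S_*$.
The mass is again $O(hb\log n)$, so the sum of $|u|$ over the light rows of $E_i$ is $O(\nu b^{4/3}\sqrt{\log n})$.

Let $f_i=\lceil2^i\ln(2b)\rceil$.
For a set $F$ of at most $f_i$ columns, let $C(F)$ be the part of $E_i$ in those rows that have an entry of $M_i$ in a column of $F$.
By Lemma~\ref{lem:hit}, some $C(F)$ covers $E_i$ in every row of $S_*$ that is not light.
Moreover, $|C(F)|\le f_i(b/\rho_i)^2$.
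One request with $x=f_i$ gives all sums $u(C(F)\cup C(F'))$ with error
\[
O(\nu f_ib/\rho_i)=O(\nu(b^2/h)\log b)=O(\nu b^{4/3}\log b).
\]
Lemma~\ref{lem:select} then estimates $u(E_i)$ to error $O(\nu b^{4/3}\log n)$.
Summing over $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 2]
Run the efficient algorithm, but use Lemma~\ref{lem:typeII} for type II when $m=k-1$, and Lemma~\ref{lem:typeIII} for type III when $k=3$.
All other errors are $O(\nu b^{(k-1)/2})$.
The total error is $O(\nu b^{k^\star/2}\log^2n)$.
Take $\nu=\Theta(\eps/(b^{k^\star/2}\log^2n))$ and apply Proposition~\ref{prop:request}.
\end{proof}

\section{Lower bounds}

Throughout this section, $\Delta$ is large, $\eps\le g\Delta^{-3k}$, and $1/\Delta\le g\tau\le1$.
We take $n=\Delta^4+1$, since further qubits can be left idle.

\subsection{Hard instance}

Divide the qubits into a center $0$ and $\Delta^3$ \emph{blocks} of size $\Delta$.
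Let $\calT$ be the collection of $(k-1)$-element subsets of blocks, so $|\calT|\le\Delta^{k+2}$.
Call $\eta\in\mathbb R^{\calT}$ \emph{narrow} if the sets $T$ with $\eta_T\ne0$ cover at most $\Delta$ qubits.

Let $\kappa=g/(2k)$.
For a subset $A$ of a block with $|A|\le k-1$, put
\[
c_A=(-1)^{k-1-|A|}\sum_{T\supseteq A}\eta_T,\qquad Z_A=\prod_{j\in A}Z_j.
\]
For $A\ne\emptyset$, put also
\[
\gamma_A=\kappa\Delta^{1-|A|},\qquad J_A=\sqrt{\gamma_A}\,Z_A-\frac{\ii c_A}{\sqrt{\gamma_A}}\,Z_0Z_A .
\]
Our Lindbladian is
\[
\lind_\eta(\rho)=-\ii c_\emptyset[Z_0,\rho]+\kappa(Z_0\rho Z_0-\rho)+\sum_{A\ne\emptyset}\Big(J_A\rho J_A^\dagger-\frac12\{J_A^\dagger J_A,\rho\}\Big).
\]
Its only coherent coefficient has $|\alpha_{Z_0}|=2|\sum_T\eta_T|$.

\begin{lemma}\label{lem:valid}
If $\eta$ is narrow and $\|\eta\|_1\le3\eps$, then $\lind_\eta\in\mathfrak L(n,k,g,\Delta)$.
\end{lemma}

\begin{proof}
Every term acts on at most $k$ qubits.
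A block qubit can only be adjacent to its own block and to the center.
The center has at most $\Delta$ neighbors because $\eta$ is narrow.
The coefficients $\kappa$ and $\gamma_A$ contribute at most $(k-1)\kappa<g/2$ to the energy of any qubit.
The other coefficients have total absolute value $2\sum_A|c_A|+\sum_{A\ne\emptyset}c_A^2/\gamma_A=O(\eps+\Delta^{k-2}\eps^2/g)<g/2$.
\end{proof}

Write $\calZ_A(\rho)=Z_A\rho Z_A$ and $\mathcal H(\rho)=-\ii[Z_0,\rho]$.
Since $J_A^\dagger J_A=(\gamma_A+c_A^2/\gamma_A)I$, expanding the jumps gives
\begin{equation}\label{eq:split}
\lind_\eta=\kappa\sum_{j=0}^{n-1}(\calZ_j-\id)+\sum_{|A|\ge2}\gamma_A(\calZ_A-\id)+\mathcal V_1+\mathcal V_2,
\end{equation}
where
\[
\mathcal V_1=\sum_Ac_A\mathcal H\calZ_A=\sum_{T\in\calT}\eta_T\,\mathcal H\prod_{j\in T}(\calZ_j-\id),
\qquad
\mathcal V_2=\sum_{A\ne\emptyset}\frac{c_A^2}{\gamma_A}(\calZ_0\calZ_A-\id).
\]
All of these maps commute.

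\subsection{Simulating queries from a Gaussian vector}

\begin{proposition}\label{prop:sim}
Let $N\ge1$ be an integer, and set
\[
\sigma=\kappa\tau/4,\qquad\Lambda=2\tau\sigma^{-k}\sqrt{\pi N},\qquad\xi=\sigma^{-2k}\Delta^{k-2}(\eps/g)^2.
\]
Consider a learner with time resolution $\tau$ and $\tet\le N\tau$.
There is a simulator, independent of $\eta$, with the following property whenever $\|\eta\|_1\le3\eps$.
Given one sample $Y\sim\calN(\Lambda\eta,I)$, it reproduces the learner's output on $\lind_\eta$ up to total variation distance $O(|\calT|^2/N+\sqrt N\xi)$.
It runs in time $\mathrm{poly}(n,N)$ and answers queries by applying Clifford gates.
\end{proposition}

\begin{proof}
Our assumptions give $\sigma^{-k}\eps/g=o(1)$ and $\xi=o(1)$.
Splitting long queries into equal pieces, we may assume that there are at most $N$ queries, each of duration $t\in[\tau,2\tau]$.

\emph{Step 1: the evolution is a mixture of Clifford gates.}
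Let $\mathcal R$ be conjugation by $e^{-\ii\pi Z_0/4}$.
Then $\mathcal R^2=\calZ_0$, $\mathcal R+\mathcal R^{-1}=\id+\calZ_0$, and $\mathcal R-\mathcal R^{-1}=\mathcal H$.
For $z\in\mathbb Z_4\times\mathbb Z_2^{n-1}$, let $\mathcal U_z=\mathcal R^{z_0}\prod_{j\ge1}\calZ_j^{z_j}$.
A signed measure $v$ on this group represents the map $\sum_zv(z)\mathcal U_z$, and convolution represents composition.

We have $\kappa(\calZ_0-\id)=\frac\kappa2\sum_{a\in\mathbb Z_4}(\mathcal R^a-\id)$.
So the first sum in~\eqref{eq:split} resamples every coordinate of $z$ uniformly at rate $2\kappa$.
Its evolution for time $t$ is represented by a product distribution $p=\bigotimes_jp_j$.
Every value of every $p_j$ is at least $(1-e^{-2\kappa\tau})/4\ge\sigma$.

The displayed formulas represent $\mathcal V_1$ and $\mathcal V_2$ by signed measures $v_1$ and $v_2$ of total mass zero, with $\|v_1\|_1=O(\eps)$ and $\|v_2\|_1=O(\Delta^{k-2}\eps^2/g)$.
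Both are supported on elements with at most $k$ nonzero coordinates.
A shift by such an element changes $p$ by a factor at most $\sigma^{-k}$.
So convolution by $v_i$ has operator norm at most $\sigma^{-k}\|v_i\|_1$ for the norm $w\mapsto\max_z|w(z)|/p(z)$.

Let $q_t=\exp(t(v_1+v_2))*p$, where the exponential is taken under convolution.
Expanding it to first order, and using $t\le2/g$, gives
\begin{equation}\label{eq:ratio}
\frac{q_t(z)}{p(z)}=1+t\,\psi_0(z_0)\sum_T\eta_T\prod_{j\in T}\psi_j(z_j)+O(\xi),
\end{equation}
where
\[
\psi_0(a)=\frac{p_0(a-1)-p_0(a+1)}{p_0(a)},\qquad\psi_j(a)=\frac{p_j(a-1)-p_j(a)}{p_j(a)}\quad(j\ge1).
\]
Each $\psi_j$ has mean zero under $p_j$, and $|\psi_j|\le1/\sigma$.
In particular the ratio in~\eqref{eq:ratio} is $1+o(1)$, so $q_t$ is a probability distribution.

Thus $e^{t\lind_\eta}$ is implemented exactly as follows.
Apply $\mathcal U_z$ with $z\sim q_t$.
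Then apply each $Z_A$ with $|A|\ge2$ independently, with the known probability $(1-e^{-2\gamma_At})/2$.
It remains to sample $z$.

\emph{Step 2: independent samples from $Y$.}
Draw $x^{(1)},\dots,x^{(N)}$ uniformly from $\{\pm1\}^{n-1}$.
Let $X$ be the $N\times|\calT|$ matrix with entries $X_{i,T}=\prod_{j\in T}x^{(i)}_j$.
Distinct characters are orthonormal, so $\E\|X^{\top}X/N-I\|_F^2\le|\calT|^2/N$.
Hence $XX^{\top}\preceq2NI$, except with probability $|\calT|^2/N$.
In that case form
\[
w=\frac{XY}{\sqrt{2N}}+w',\qquad w'\sim\calN\Big(0,\,I-\frac{XX^{\top}}{2N}\Big).
\]
Given $X$, this vector has law $\calN(\Lambda X\eta/\sqrt{2N},I)$.
Set $x_0^{(i)}=\operatorname{sgn}(w_i)$.

The sign of $\calN(a,1)$ has mean $\sqrt{2/\pi}\,a+O(|a|^3)$, and here $a=O(\sigma^{-k}\eps/g)$.
So, up to total variation distance $|\calT|^2/N$, we hold $N$ independent vectors in $\{\pm1\}^n$.
Their density relative to the uniform distribution is
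\begin{equation}\label{eq:signs}
1+2\tau\sigma^{-k}\,x_0\sum_T\eta_T\prod_{j\in T}x_j+O(\xi).
\end{equation}

\emph{Step 3: answering a query.}
On a query of duration $t$, take an unused vector $x$.
Sample the coordinates of $z$ independently, with probabilities
\[
p_0(z_0)\Big(1+\frac{t\sigma}{2\tau}\,x_0\psi_0(z_0)\Big)
\qquad\text{and}\qquad
p_j(z_j)\big(1+\sigma x_j\psi_j(z_j)\big)\quad(j\ge1).
\]
Averaging over~\eqref{eq:signs} shows that the law $\widetilde q_t$ of $z$ also satisfies~\eqref{eq:ratio}.
Hence $\widetilde q_t/q_t=1+O(\xi)$, and $\mathrm{KL}(\widetilde q_t\|q_t)\le\chi^2(\widetilde q_t\|q_t)=O(\xi^2)$.

Consider the transcript that contains all of the learner's classical outcomes and all the sampled $z$'s.
Given a prefix of the transcript, the learner's quantum state is the same in the true and simulated runs.
So the two runs differ only in the conditional law of each new $z$.
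By the chain rule, the transcripts have relative entropy $O(N\xi^2)$.
Pinsker's inequality completes the proof.
\end{proof}

Here and below, real arithmetic and Gaussian sampling are carried out to polynomially many bits.
This adds $o(1)$ to the total variation distance.

\begin{corollary}[Learning implies testing]\label{cor:test}
There is a constant $c>0$ for which the following holds.
Let $1\le\Xi\le\Delta^{k/2}$.
Suppose that a learner for $\mathfrak L(n,k,g,\Delta)$ has error $\eps$, success probability $2/3$, time resolution $\tau$, and
\[
\tet\le c\,(g\tau)^{2k-1}g\,\Xi^2/\eps^2 .
\]
Then some test accepts $\calN(0,I)$ with probability at most $3/8$, and accepts $\calN(\theta,I)$ with probability at least $5/8$ for every narrow $\theta\ge0$ with $\|\theta\|_1=\Xi$.
The test runs the learner once, with overhead $\mathrm{poly}(\Delta,g/\eps)$.
\end{corollary}

\begin{proof}
Take $N=\lfloor\sigma^{2k}\Xi^2/(16\pi\tau^2\eps^2)\rfloor=\Theta((g\tau)^{2k-2}\Xi^2g^2/\eps^2)$.
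Then $\tet\le N\tau$ if $c$ is small.
Our assumptions on $\eps$, $\tau$, and $\Xi$ give $N=\Omega(\Delta^{4k+2})$, and
\[
|\calT|^2/N=O(\Delta^{2-2k}),\qquad
N\xi^2=O\big((g\tau)^{-2k-2}\,\Xi^2\Delta^{2k-4}\eps^2/g^2\big)=O(\Delta^{-k-2}).
\]
So the simulation error in Proposition~\ref{prop:sim} is $o(1)$.

The vector $\eta=\theta/\Lambda$ has $2\eps\le\|\eta\|_1\le3\eps$.
By Lemma~\ref{lem:valid}, both $\lind_0$ and $\lind_\eta$ lie in the class.
The first has $\alpha_{Z_0}=0$, and the second has $|\alpha_{Z_0}|\ge4\eps$.
Simulate the learner, and accept if its estimate of $\alpha_{Z_0}$ exceeds $2\eps$ in magnitude.
\end{proof}

For a subset $K$ of a block, let $\mathbf 1_K$ be the indicator vector of the sets $T\subseteq K$.
Both lower bounds use means $\theta=\mu\sum_{i=1}^r\mathbf 1_{K_i}$, where the $K_i$ are $h$-element subsets of $r=\lfloor\Delta/h\rfloor$ distinct blocks.
Such a vector is narrow, and for $k\le h\le\Delta$,
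\begin{equation}\label{eq:Xi}
\Xi=\|\theta\|_1=\mu r\binom h{k-1}=\Theta(\mu\Delta h^{k-2}).
\end{equation}

\subsection{Statistical lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Take $h=\lfloor\Delta^{1-1/k}\rfloor$ and $\mu^2=h^{2-k}$.
By~\eqref{eq:Xi}, $\Xi^2=\Theta(\Delta^{k-1+2/k})$.
Fix $r\le\Delta$ disjoint groups of $\Delta^2$ blocks.
Independently for each $i$, let $K_i$ be a uniform $h$-subset of a uniform block in group $i$.

The $\chi^2$-divergence of the resulting Gaussian mixture from $\calN(0,I)$ is
\[
\E e^{\langle\theta,\theta'\rangle}-1=\Big(1+\frac{B-1}{\Delta^2}\Big)^r-1,
\qquad
B=\E\exp\Big(\mu^2\binom{|K\cap K'|}{k-1}\Big).
\]
Here $\theta'$ is an independent copy of $\theta$, and $K,K'$ are independent $h$-subsets of one block.

Let $a_*=e^3h^2/\Delta$.
When the overlap $|K\cap K'|$ is at most $a_*$, the exponent in $B$ is at most $\mu^2a_*^{k-1}=e^{3k-3}h^k/\Delta^{k-1}\le e^{3k}$.
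An overlap $a>a_*$ has probability at most $\binom ha(h/\Delta)^a\le(eh^2/(a\Delta))^a\le e^{-2a}$.
Its exponent is at most $\mu^2a^{k-1}\le a$, because $a\le h$.
Hence $B=O(1)$, and the divergence is $O(1/\Delta)$.

The two distributions are therefore at total variation distance $o(1)$.
So the test of Corollary~\ref{cor:test} cannot exist, and $\tet>c(g\tau)^{2k-1}g\Xi^2/\eps^2$.
\end{proof}

\subsection{Computational lower bound}

A fast learner detects $r$ planted blocks, whereas a clique instance supplies only one.
A hybrid argument alone would leave an advantage of order $1/r$.
We amplify it with reverse hypercontractivity.

\begin{fact}[\cite{Borell,MORSS}]\label{fact:reverse}
Let $W,W'$ be jointly Gaussian vectors, each standard, with $\E[W{W'}^{\top}]=I/2$.
For all measurable sets $\mathcal A$ and $\mathcal B$,
\[
\Pr[W'\in\mathcal A,\ W\in\mathcal B]\ge\Pr[W'\in\mathcal A]^2\,\Pr[W\in\mathcal B]^2 .
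\]
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Suppose that such a learner exists.
Set
\[
g\tau=\Delta^{-\delta/(4k)},\qquad\beta=\min\{1/20,\ \delta/(4k)\},\qquad h=\lfloor\Delta^{1/2-\beta}\rfloor,\qquad\mu=1/\log\Delta.
\]
Then $r\to\infty$ and $r=O(\Delta^{0.55})$.
By~\eqref{eq:Xi}, $\Delta^{k-\delta/2}\le\Xi^2\le\Delta^k$ for large $\Delta$.
Also $c(g\tau)^{2k-1}\ge\Delta^{-\delta/2}$.
So Corollary~\ref{cor:test} gives a polynomial-time test.
We symmetrize it by randomly permuting the blocks, and independently the qubits within each block.
This preserves its guarantee.

\emph{Step 1: a statistic on one block.}
Call a block's data \emph{null} if it has law $\calN(0,I)$, and \emph{planted} if it has law $\calN(\mu\mathbf 1_K,I)$ for an $h$-set $K$.
By symmetry, the choice of $K$ does not affect acceptance probabilities.
Let $a_j$ be the acceptance probability with $j$ planted blocks and all others null.
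Let $a_j(y)$ be this probability when one of the null blocks is replaced by the fixed data $y$.
Define
\[
\Psi(y)=\sum_{j=0}^{r-1}\big(a_j(y)-a_j\big).
\]
By sampling, we can estimate $\Psi(y)$ within $1/40$ in polynomial time, with failure probability $e^{-\Delta}$.

For planted $y$, we have $\E\Psi(y)=a_r-a_0\ge1/4$.
Since $\Psi\le r$,
\begin{equation}\label{eq:power}
\Pr[\Psi(y)\ge1/8]\ge1/(8r).
\end{equation}

For null $y$, we have $\E a_j(y)=a_j$.
The acceptance probability, averaged over the $j$ planted blocks, is a symmetric $[0,1]$-valued function of $\Delta^3-j$ independent null blocks.
Its centered conditional expectations given single blocks are orthogonal projections onto mutually orthogonal subspaces.
Their variances are equal and sum to at most $1$.
Hence $\operatorname{Var}a_j(y)\le1/(\Delta^3-r)$, and $\E\Psi(y)^2\le r^2/(\Delta^3-r)$.
Therefore
\begin{equation}\label{eq:size}
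\Pr[\Psi(y)\ge1/16]=O(r^2/\Delta^3).
\end{equation}

\emph{Step 2: amplification.}
We now distinguish $Y\sim\calN(2\mu\mathbf 1_K,I)$ from $Y\sim\calN(0,I)$ on a single block.
Form $\lceil r^3\ln r\rceil$ vectors $Y'=Y/2+(\sqrt3/2)W$, each with a fresh standard Gaussian $W$.
Accept if some estimate of $\Psi(Y')$ is at least $3/32$.

In the second case each $Y'$ is null.
By~\eqref{eq:size}, we accept with probability $O(r^5\log(r)/\Delta^3)+o(1)=o(1)$.

In the first case each $Y'$ is planted, and has correlation $1/2$ with $Y$.
Let $\mathcal B$ be the set of values of $Y$ for which $\Pr[\Psi(Y')\ge1/8\mid Y]<r^{-3}$.
Apply Fact~\ref{fact:reverse} to the centered vectors, and use~\eqref{eq:power}:
\[
(8r)^{-2}\Pr[Y\in\mathcal B]^2\le\Pr[\Psi(Y')\ge1/8,\ Y\in\mathcal B]\le r^{-3}\Pr[Y\in\mathcal B].
\]
So $\Pr[Y\in\mathcal B]\le64/r$.
For $Y\notin\mathcal B$, some $Y'$ has $\Psi(Y')\ge1/8$ except with probability $1/r$.
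Thus we accept with probability $1-o(1)$.

\emph{Step 3: from a hypergraph to a Gaussian block.}
We follow~\cite{MW,BBH}.
Let $\varphi_0$ and $\varphi_1$ be the densities of $\calN(0,1)$ and $\calN(2\mu,1)$.
Take a $(k-1)$-uniform hypergraph on $\Delta$ vertices.
If the edge $T$ is present, draw $Y_T$ from $\varphi_1$.
Otherwise draw it, by rejection sampling from $\varphi_0$, from the density proportional to $\max\{2\varphi_0-\varphi_1,0\}$.

The inequality $\varphi_1(y)>2\varphi_0(y)$ requires $y=\Omega(\log\Delta)$.
So an edge that is present with probability $1/2$ produces a variable within total variation distance $e^{-\Omega(\log^2\Delta)}$ of $\calN(0,1)$.
There are at most $\Delta^{k-1}$ edges.
Up to distance $o(1)$, a random hypergraph therefore maps to $\calN(0,I)$, and one with a clique planted on $K$ maps to $\calN(2\mu\mathbf 1_K,I)$.

Step 2 now detects a planted clique of size $h$ in polynomial time with error $o(1)$, contradicting $\mathrm{PC}_{k-1}$.
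If the learner uses only stabilizer operations and classical computation, the whole reduction is classical by the Gottesman--Knill theorem.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ACGRY} I.~Arad, Z.~Chen, N.~Guo, P.~Rebentrost, and Z.~Yu. Near-optimal learning of local Lindbladians. arXiv:2606.20535, 2026.

\bibitem{BR} Q.~Berthet and P.~Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.

\bibitem{Borell} C.~Borell. Positivity improving operators and hypercontractivity. \emph{Mathematische Zeitschrift}, 1982.

\bibitem{BBH} M.~Brennan, G.~Bresler, and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.

\bibitem{CGHQ} S.~Chen, W.~Gong, J.~Haferkamp, and Y.~Quek. Information-computation gaps in quantum learning via low-degree likelihood. arXiv:2505.22743, 2025.

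\bibitem{CCT} O.~Collier, L.~Comminges, and A.~B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Annals of Statistics}, 2017. arXiv:1502.00665.

\bibitem{DKG} R.~Demkowicz-Dobrza\'nski, J.~Ko\l ody\'nski, and M.~Gu\c t\u a. The elusive Heisenberg limit in quantum-enhanced metrology. \emph{Nature Communications}, 2012.

\bibitem{FK} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.

\bibitem{GL} A.~Goldenshluger and O.~Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Annals of Statistics}, 2011.

\bibitem{Good} I.~J. Good. A new formula for cumulants. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 1975.

\bibitem{HS} S.~Hirahara and N.~Shimizu. Planted clique conjectures are equivalent. \emph{STOC}, 2024.

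\bibitem{IRGGHY} P.~Ivashkov, N.~Romanov, W.~Gong, A.~Gu, H.-Y. Hu, and S.~F. Yelin. Ansatz-free learning of Lindbladian dynamics in situ. arXiv:2603.05492, 2026.

\bibitem{KW} D.~J. Kleitman and K.~J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Mathematics}, 1982.

\bibitem{LTW} L.~Lewis, E.~Tang, and J.~Wright. Learning the structure of open quantum systems. arXiv:2606.30358, 2026.

\bibitem{LZ} Y.~Luo and A.~R. Zhang. Tensor clustering with planted structures: statistical optimality and computational limits. \emph{Annals of Statistics}, 2022. arXiv:2005.10743.

\bibitem{MW} Z.~Ma and Y.~Wu. Computational barriers in minimax submatrix detection. \emph{Annals of Statistics}, 2015.

\bibitem{MBSR} T.~M\"obus, T.~Bergamaschi, D.~Stilck Fran\c ca, and C.~Rouz\'e. Robust structure learning of $k$-local Lindbladians. arXiv:2606.23652, 2026.

\bibitem{MORSS} E.~Mossel, R.~O'Donnell, O.~Regev, J.~E. Steif, and B.~Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality. \emph{Israel Journal of Mathematics}, 2006.

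\bibitem{SMDWB} D.~Stilck Fran\c ca, L.~A. Markovich, V.~V. Dobrovitski, A.~H. Werner, and J.~Borregaard. Efficient and robust estimation of many-qubit Hamiltonians. \emph{Nature Communications}, 2024.

\end{thebibliography}
\end{document}
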